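# Worst-Case Learning Time in the Cerebellar Model Articulation Controller

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wong and Sideris identified CMAC learning with Gauss–Seidel iteration, whose error decays geometrically. We determine how large the time constant of this decay can be. We consider a CMAC without hash coding, with $n$ inputs and $A\ge2$ layers whose offsets are distinct in each coordinate, trained on $N$ samples with linearly independent excitation vectors. If $n=1$ or $A=2$, the worst time constant is $\Theta(AN^2)$ epochs. In every other case it is at least exponential in $N$, for all offsets, and no order of presentation avoids this. For large $N$ it equals $A\,2^{EN}$, and we find $E$ up to constant factors in three settings. With $a=\min(A,N)$, Albus's offsets give $E=\Theta(\log\min(n,a))$. For two inputs, Fibonacci offsets and at least 99% of all offsets give $E=\Theta(\log\log a)$. The maximum over all offsets is $E=\Theta(n\log(1+(\log a)/n))$.

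## I. INTRODUCTION

Albus's cerebellar model articulation controller (CMAC) [1], also called tile coding, has a reputation for fast learning. Wong and Sideris [2] explained this by recognizing its learning rule as Gauss–Seidel iteration. They cautioned that the spectral radius of the iteration might be near 1, but did not estimate it. Parks and Militzer [3] analyzed the rule geometrically, observed slow convergence, and tested ways to accelerate it. Wong [4] studied it in the frequency domain. Yao and Zhang [5] and He, Xu, and Zhang [6] broadened the conditions for convergence. Parks and Militzer [7] proposed offsets that are spread more evenly than Albus's. We know of no earlier superpolynomial lower bound for CMAC learning, and of no tight worst-case bound in terms of the network parameters.

General matrix theory does not settle the question. Oswald [8] and Sun and Ye [9] bound Gauss–Seidel iteration in terms of the spectrum, which leaves open what spectra a CMAC can have. Alon and Vu [10], building on Håstad [11], constructed $0/1$ matrices of order $N$ with inverse entries as large as $N^{(1/2+o(1))N}$. Our upper bounds show that such growth is impossible in a CMAC with a fixed number of inputs. Chazelle [12] found incidence matrices of points and rectangles with many large singular values, but slow learning requires a very small one.

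We first review the model and settle the polynomial cases. We then give a short example showing that all other cases are at least exponential. The remaining sections find the order of the exponent. The main new tools are a way to wire linear systems into a CMAC and a way to turn large determinants into ill conditioning.

## II. THE MODEL AND ITS TIME CONSTANT

Inputs are points of $\mathbb Z^n$. There are $A$ *layers* ($A$ is the $A^*$ of [2]). Layer $\ell$ has an offset $o_\ell\in\mathbb Z^n$ and partitions the inputs into the *cells*
$$\lambda+\{0,\dots,A-1\}^n,\qquad \lambda\in o_\ell+A\mathbb Z^n .$$
We call $\lambda$ a *corner*. As usual, the offsets are distinct modulo $A$ in each coordinate. Thus, for each coordinate and each integer $c$, exactly one layer has a boundary between $c-1$ and $c$, which we call a *cut at $c$*. A layer *cuts* a set if it separates two of its points. A family of offsets is an *addressing*. Albus's addressing is $o_\ell=(\ell,\dots,\ell)$.

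Each cell has its own weight. The *indicator* $\Theta_x$ is the $0/1$ vector of the cells containing $x$, and weights $w$ define the *CMAC function* $f(x)=\Theta_x\cdot w$. We use three simple facts:

1. The characteristic function of a union of cells of one layer is a CMAC function.
2. Consequently, on a finite set, every function of a single coordinate is a CMAC function.
3. Freezing some coordinates gives a CMAC with fewer inputs.

A *correction* at a sample $x_i$ with target $d_i$ adds $\eta(d_i-f(x_i))\Theta_{x_i}/A$ to $w$. The rule in [2] has $\eta=1$ and visits the samples cyclically. It is Gauss–Seidel iteration for the matrix $C$ with entries $c_{ij}=\Theta_{x_i}\cdot\Theta_{x_j}$.

A training set is *admissible* if its indicators are linearly independent, so that all targets can be fitted. For $n=1$, distinct inputs suffice [2]. For $n\ge2$ they do not, contrary to the statement in [2]; see Brown, Harris, and Parks [13]. For example, the vertices of a unit square are dependent when its two cuts belong to different layers. We consider only admissible sets.

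Write $C=L+R$, where $L$ is the lower triangle including the diagonal. If $\rho$ is the spectral radius of $-L^{-1}R$, the *time constant*, in epochs, is
$$\tau=\frac1{1-\rho}.$$
For a given addressing, let $T$ be the largest $\tau$ over all ordered admissible sets of $N$ samples. Adding a remote sample does not change $\tau$. Logarithms are to base 2.

## III. WHEN LEARNING TAKES POLYNOMIAL TIME

We first relate $\tau$ to the least eigenvalue $\sigma^2$ of $C$, by standard calculations.

**Lemma 1:** In every cyclic order,
$$\frac{A}{2N\sigma^2}\le\tau\le\frac{2AN^2}{\sigma^2}.$$

**Proof:** Let $h$ be a complex unit eigenvector of $-L^{-1}R$ with eigenvalue $\zeta$. Then $|\zeta|=|h^*Rh|/|h^*Lh|$. Since $R=L^T-AI$ and $L+L^T=C+AI$,
$$1-|\zeta|^2=\frac{A\,h^*Ch}{|h^*Lh|^2}.\tag{1}$$
Now $|h^*Lh|\le AN$ and $\tau\le2/(1-\rho^2)$ give the upper bound. Also $(I+L^{-1}R)^{-1}=C^{-1}L$, so summing over the eigenvalues gives
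$$\sum_\zeta\frac1{1-\zeta}=\operatorname{tr}(C^{-1}L)=\frac{N+A\operatorname{tr}C^{-1}}2\ge\frac A{2\sigma^2}.$$
The left side has modulus at most $N\tau$. ∎

**Theorem 1:** Let $A,N\ge2$. If $n=1$ or $A=2$, then every addressing satisfies
$$AN^2/40\le T\le4AN^2 .$$

**Proof:** Take $h$ as in (1) and put $w=\sum_ih_i\Theta_{x_i}$, so that $h^*Ch=\|w\|^2$. For a cell $t$, let $m_t$ be the sum of $|h_i|$ over the samples in $t$. We claim that
$$m_t\le\sqrt{2N}\,\|w\|.\tag{2}$$

For $n=1$, name cells by their left endpoints and extend $h$ by zero to $\mathbb Z$. Then
$$w(s+1)-w(s)=h(s+A)-h(s).$$
Hence $2|h(x)|$ is at most the sum of $|w(s+1)-w(s)|$ over $s\equiv x\pmod A$. The points of a cell have different residues. The difference sequence has at most $2N$ nonzero terms and norm at most $2\|w\|$, so (2) follows from the Cauchy–Schwarz inequality.

For $A=2$, the samples are the edges of a bipartite graph on the cells. By independence it is a forest. If edge $i$ meets $t$, then $h_i$ is a signed sum of $w$ over the branch that $i$ attaches to $t$. These branches are disjoint, so $m_t\le\|w\|_1\le\sqrt{2N}\|w\|$.

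From (2),
$$|h^*Lh|\le\sum_tm_t^2\le A\|h\|_1\max_tm_t\le\sqrt2\,AN\|w\|.$$
Substituting in (1) gives $\tau\le4AN^2$.

For the lower bound, freeze all coordinates but one and let $M=\lfloor N/2\rfloor$. Present the inputs $A,2A,\dots,MA$ and then $A+1,\dots,MA+1$. This gives
$$C=\begin{pmatrix}AI&F^T\\F&AI\end{pmatrix},\qquad \rho=\frac{\|F\|^2}{A^2},\qquad\sigma^2=A-\|F\|,$$
and therefore $\tau\ge A/(2\sigma^2)$. Put $b_j=\sin(\pi j/(M+1))$. Then
$$\Big\|\sum_{j=1}^Mb_j(\Theta_{jA+1}-\Theta_{jA})\Big\|^2=\sum_{j=0}^M(b_{j+1}-b_j)^2\le\frac{\pi^2}{(M+1)^2}\sum_jb_j^2 .$$
Thus $\sigma^2\le2\pi^2/N^2$ and $\tau\ge AN^2/(4\pi^2)$. ∎

## IV. EXPONENTIALLY SLOW LEARNING

Does a polynomial bound survive with two inputs and three layers? It does not, because training samples can force the network to multiply.

An *amplifier* consists of a finite set $X$ of inputs and two inputs $p,q$, where $q$ is at distance 1 from some $q'\in X$. For some number $G$ it must satisfy:

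- (i) Every CMAC function vanishing on $X$ has $f(q)=Gf(p)$.
- (ii) Some such function has $f(p)\ne0$.

Its *size* is $|X|+1$ and its *gain* is $|G|$.

**Lemma 2:** An amplifier of size at most $N$ yields an admissible set of $N$ samples with $\tau\ge AG^2/(4N)$ in every cyclic order. Moreover, for suitable targets $\pm1$ and zero initial weights, at least $AG^2/8$ corrections are needed to bring all training errors within $1/2$. This holds for every choice of samples and rates $\eta\in[0,1]$, including adaptive choices.

**Proof:** Take a maximal independent subset of $X$, add $p$, and pad with remote samples. This set is admissible by (ii). By (i),
$$\Theta_q-\Theta_{q'}=\sum_ih_i\Theta_{x_i},$$
where the coefficient at $p$ is $G$. The left side has squared norm 2. Hence $\sigma^2\le2/G^2$, and Lemma 1 applies.

Choose targets $d_i=\pm1$ with $d_ih_i=|h_i|$. If all errors are within $1/2$, then $f(q)-f(q')\ge|G|/2$, so $\|w\|^2\ge G^2/8$. A correction moves the output at its sample from some value $g$ to $g'=(1-\eta)g+\eta d_i$. It changes $\|w\|^2$ by $(g'^2-g^2)/A\le1/A$. ∎

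**Theorem 2:** Let $n\ge2$ and $A\ge3$. Every addressing has, for every $t\ge0$, an amplifier of size $6t+3$ and gain $2^t$. In particular, for $N\ge3$,
$$T\ge\frac A{4N}\,4^{\lfloor(N-3)/6\rfloor}.$$

**Proof:** Freeze all but two coordinates $(x,y)$. We use only the rows $y=0,1,2,3$. The $y$-cuts at $1,2,3$ belong to distinct layers $\ell_1,\ell_2,\ell_3$. The difference
$$g_i(x)=f(x,i)-f(x,i-1)$$
is constant between consecutive $x$-cuts of $\ell_i$. If $c$ is such a cut, the characteristic function of the *half-strip* $\{c\le x<c+A,\ y\ge i\}$ is a CMAC function that changes only one of these constants. On a bounded range we may therefore prescribe all the constants and all the values $f(x,0)$ independently.

Let $x_0<x_1<\cdots$ be consecutive $x$-cuts of $\ell_2$, and put $\beta_j=g_2(x_j)$. Let $x_j'$ and $x_j''$ be the $x$-cuts of $\ell_1$ and $\ell_3$ between $x_j$ and $x_{j+1}$. All these positions are distinct. Let $X$ contain $(x_0,1)$, $(x_t',1)$, and, for $0\le j<t$, the three pairs
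$$(x_j',0),(x_j',2);\qquad(x_j'',1),(x_j'',3);\qquad(x_{j+1},0),(x_{j+1},3).$$
The outputs within these pairs agree exactly when
$$g_1(x_{j+1})=-\beta_j,\qquad g_3(x_{j+1})=-\beta_j,\qquad\beta_{j+1}=-g_1(x_{j+1})-g_3(x_{j+1}).$$
Hence $\beta_{j+1}=2\beta_j$. Taking $p=(x_0,2)$ and $q=(x_t',2)$ gives (i). For (ii), solve these equations with $\beta_0=1$, and choose $f(x,0)$ in each column so that $f$ vanishes on $X$. ∎

For example, take $N=300$ and $A=31$, values used for illustration in [2]. With one input, $\tau<1.2\times10^7$ for every training set. With two inputs, some admissible set with targets $\pm1$ needs more than $10^{30}$ corrections to reach accuracy $1/2$.

The difficulty need not be confined to a few samples. Precede the $t$ doubling stages by $2t$ stages with samples $(x_j',0),(x_j',2),(x_{j+1},0),(x_{j+1},2)$, which force $\beta_{j+1}=\beta_j$. Train on all stages and on $(x_0,1),(x_0,2)$. These $N=14t+2$ samples are admissible, since each pair introduces a new free constant. In the expression $\beta_{3t}=\sum h_if(x_i)$, there are $8t+2$ coefficients of modulus $2^t$, and the rest are smaller. With targets $\operatorname{sgn}h_i$, a *mean* absolute error of at most $1/2$ forces $\beta_{3t}\ge2^t$. As in Lemma 2, this takes at least $A4^t/2$ corrections.

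## V. THE ORDER OF THE EXPONENT

Put
$$a=\min(A,N),\qquad E=\frac1N\log\frac TA .$$
Call a two-input addressing *$\kappa$-uniform* if corners $\lambda,\mu$ of different layers always satisfy
$$|\lambda_1-\mu_1|\,|\lambda_2-\mu_2|\ge\kappa A .$$
The Fibonacci addressing, with $A=F_m$ and $o_\ell=(\ell,\ell F_{m-1})$, is $\kappa$-uniform for an absolute $\kappa>0$ [14].

**Theorem 3:** Let $n\ge2$, $A\ge3$, and $N\ge N_0$, where $N_0$ is an absolute constant.

- (a) Albus's addressing has $E=\Theta(\log\min(n,a))$.
- (b) Let $n=2$. Every $\kappa$-uniform addressing has $E=\Theta(\log\log a)$. For each $A$ and $N$, so do at least 99% of all addressings.
- (c) The maximum of $E$ over all addressings is $\Theta\!\left(n\log\left(1+\frac{\log a}n\right)\right)$.

The implied constants are absolute, except that the lower constant for $\kappa$-uniform addressings depends on $\kappa$.

**Proof of the upper bounds:** Let $\Delta$ be the largest modulus of a minor of the matrix whose rows are the $N$ indicators. Cramer's rule for a nonsingular submatrix of order $N$ gives $\sigma\ge1/(N\Delta)$. By Lemma 1,
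$$\tau\le2AN^4\Delta^2 .\tag{3}$$
Hadamard's inequality always gives $\Delta\le a^{N/2}$.

For Albus's addressing, the cell of layer $\ell$ containing $x$ has corner coordinates $x_j-((x_j-\ell)\bmod A)$. Passing cyclically from $\ell$ to $\ell+1$ adds $(1,\dots,1)$ to this corner, except at no more than $n$ values of $\ell$. Order the columns by diagonal lines, and consecutively along each line. Every row of every submatrix then has at most $n$ runs of ones. Differencing consecutive columns, as in [15], leaves at most $2n$ nonzero entries per row, all $\pm1$. Hence $\Delta\le(2n)^{N/2}$, which gives the upper bound in (a).

For a general addressing we use multidimensional divide and conquer [16]. Consider a $0/1$ matrix with at most $2^d$ columns, each of which tests $n$ one-sided coordinate inequalities on the row. Suppose the directions are the same for all columns. We claim that its ones can be partitioned into all-one submatrices so that each row and column meets at most $\binom{d+n}n$ of them.

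This is clear if $d=0$ or $n=0$. Otherwise split the columns into halves with weaker and stronger first inequalities. A row satisfying all the weaker first inequalities enters a $(d-1,n-1)$ problem with that half and a $(d-1,n)$ problem with the other. Every other row fails all the stronger inequalities and enters a $(d-1,n)$ problem with the weaker half. Pascal's identity completes the induction.

Now $x$ lies in the cell at $\lambda$ exactly when, in each coordinate, one of the following holds:

- $\lfloor x_j/A\rfloor=\lfloor\lambda_j/A\rfloor$ and $x_j\bmod A\ge\lambda_j\bmod A$;
- $\lfloor x_j/A\rfloor=\lfloor\lambda_j/A\rfloor+1$ and $x_j\bmod A<\lambda_j\bmod A$.

In a square submatrix of order $r\le N$, each of the $2^n$ choices contributes a direct sum of matrices of the above kind, each with at most $a$ columns. So the ones can be partitioned with each row and column in at most
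$$\Gamma=2^n\binom{\lceil\log a\rceil+n}n$$
all-one blocks. A block of size $u\times v$ has nuclear norm $\sqrt{uv}\le(u+v)/2$. The singular values of the submatrix therefore sum to at most $\Gamma r$, and their product is at most $\Gamma^r$.

Use $\Delta\le\Gamma^N$ in (3) when $n\le\log a$, and $\Delta\le a^{N/2}$ otherwise. This gives the upper bounds in (b) and (c). ∎

For the lower bounds, note that Theorem 2 gives $E\ge1/4$ when $N\ge N_0$. We may thus assume that the claimed order of $E$ exceeds a large constant. By Lemma 2, it suffices to construct an amplifier of size at most $N$ whose logarithmic gain is at least a constant times $N$ times that order. In particular, the lower bounds will also apply to the number of corrections in an arbitrary order of presentation.

## VI. WIRING LINEAR SYSTEMS INTO A CMAC

Write inputs as $(x,y,z)$ with $z\in\mathbb Z^{n-2}$. A *window* is a set $I\times J\times Z$, where $I,J$ are intervals of fewer than $A$ integers and $Z$ is a finite set with a base point $z_0$. We require:

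- (W1) No layer that cuts $Z$ cuts $I$ or $J$.
- (W2) The layer with a $y$-cut at $y_0=\min J$ cuts $I$.

For each layer cutting both $I$ and $J$, record the positions $(\lambda_1,\lambda_2)$ of these two cuts. Let $P$ be the set of such pairs. Their cuts divide $I$ and $J$ into *pieces*. The *room* of the window is the least number of elements in a piece.

Let $V$ consist of the restrictions to $Z$ of CMAC functions, with $x,y$ frozen, that vanish at $z_0$. Considering the layers one at a time shows that, on the window, every CMAC function has the form
$$f=u(x)+v(y)+\varphi,\qquad\varphi=\sum_{\lambda\in P}\gamma_\lambda\mathbf 1[x\ge\lambda_1,\ y\ge\lambda_2]+\psi(z),\quad\psi\in V.\tag{4}$$
The function $\varphi$ depends on $x,y$ only through their pieces. It vanishes if $z=z_0$ and either $x$ or $y$ is in the first piece.

A *form* is a nonempty sum of terms $\pm\varphi(x,y,z)$. A *program* is a list of equations "form $=0$" together with two more forms $\alpha,\beta$. Its *length* is the total number of terms. It has *gain* $|G|$ if, as the $\gamma_\lambda$ and $\psi$ vary freely, its equations imply $\beta=G\alpha$ but do not imply $\alpha=0$.

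**Lemma 3:** Suppose a window of room at least $2S+2$ has a program of length at most $S$ and gain $|G|$. Then for every $t\ge1$ there is an amplifier of size at most $7tS$ and gain $|G|^t$. For $t=1$ it lies in $I\times(J\cup\{y_0-1\})\times Z$.

**Proof:** A *fresh* column or row is an element of $I$ or $J$ that has not been used and is not an endpoint of its piece. Let $\varphi(x,y,z)$ be a term, and let $b,b'$ be rows in the first piece of $J$. Choose fresh $\xi$ and $\upsilon$ in the pieces of $x$ and $y$, and a fresh $\xi'$ in the first piece of $I$. Take the samples
$$(\xi,b,z_0),\quad(\xi,\upsilon,z),\quad(\xi',\upsilon,z_0),\quad(\xi',b',z_0).$$
The outputs agree within each of the two columns exactly when
$$v(\upsilon)=v(b'),\qquad v(b)-v(b')=\varphi(x,y,z).\tag{5}$$
Exchanging $b$ and $b'$ reverses the sign. By stringing such groups together through fresh rows of the first piece, we can equate $v(b)-v(b')$ to any form.

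For each equation, use a string from $y_0$ back to $y_0$. Use two further strings, ending in fresh rows $b_\alpha,b_\beta$ of the first piece, to impose
$$v(y_0)-v(b_\alpha)=\alpha,\qquad v(y_0)-v(b_\beta)=\beta .$$
With $x^-=\min I$ and $x^+=\max I$, add the samples
$$(x^-,b_\alpha,z_0),\quad(x^-,y_0-1,z_0),\quad(x^+,b_\beta,z_0),\quad(x^+,y_0-1,z_0).$$
We have used at most $4S+4$ samples, $2S$ fresh columns, and $2S$ fresh rows. If $f$ vanishes on these samples, the program's equations hold, $f(x^-,y_0,z_0)=\alpha$, and $f(x^+,y_0,z_0)=\beta$.

Let $X$ be the union of the translates of this set by $(jA,0,0)$ for $0\le j<t$. The *jump* $f(x,y_0,z_0)-f(x,y_0-1,z_0)$ involves only the layer in (W2). It is therefore the same at $x^++jA$ and $x^-+(j+1)A$. So $\beta$ in one window equals $\alpha$ in the next. This proves (i) for $p=(x^-,y_0,z_0)$ and $q=(x^++(t-1)A,y_0,z_0)$. The size bound holds because $S\ge2$.

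For (ii), take a solution $\varphi$ of the program with $\alpha=1$. We build $f$ in four steps.

1. Give window $j$ the component $G^j\varphi$ in (4). The $\psi$ parts can be set independently, because by (W1) a layer cutting $Z$ uses different cells in different windows. For each $\gamma_\lambda$, use the quadrant at $\lambda+(jA,0)$. It vanishes on earlier windows and depends only on $y$ in later ones.
2. Add half-strips of the layer in (W2) so that the jumps at $x^-+jA$ and $x^++jA$ are $G^j$ and $G^{j+1}$. Inside the windows this changes only $u$.
3. At a fresh row $\upsilon$, the layers with $y$-cuts at $\upsilon$ and $\upsilon+1$ do not cut $I$. A difference of their half-strips changes $v(\upsilon)$ in one window and changes nothing else in the windows or in the jumps. Choose these values to satisfy every instance of (5). This is possible because each closed string sums to zero.
4. Each used column now carries two samples with equal outputs. Add a function of $x$ that makes them zero.

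The resulting function vanishes on $X$ and has $f(p)=1$. ∎

**Proof of the lower bound in Theorem 3(a):** Let $H$ be a Hadamard matrix of order $k$, a power of 2. Put $S=4k+2$ and $g=2S+2$. Suppose $2g+2k\le A$ and $2k+2\le n$. Freeze any unused coordinates and take
$$I=[0,g],\qquad J=[g,2g],\qquad Z=\prod_{i=1}^{2k}\{2g+i-1,\,2g+i\}.$$
This is a window with $P$ empty. Identifying $Z$ with $\{0,1\}^{2k}$ and $z_0$ with $0$, the space $V$ consists of all linear functions. Write their coefficients as $(r,s)\in\mathbb R^k\times\mathbb R^k$. Every signed sum of distinct coefficients is a two-term form $\psi(z)-\psi(z')$. Thus
$$s=Hr,\qquad r_{i+1}=(H^Ts)_i\quad(i<k),\qquad\alpha=r_1,\qquad\beta=(H^Ts)_k$$
is a program of length at most $S$. Since $H^TH=kI$, its gain is $k^k$.

We may take $k=\Theta(\min(n,a))$ with $7S\le N$. Lemma 3 with $t=\lfloor N/(7S)\rfloor$ gives logarithmic gain $\Omega(N\log k)$. ∎

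## VII. EVENLY SPREAD OFFSETS

With two inputs and prescribed offsets, we have no identity such as $H^TH=kI$ to use. The next lemma needs only large determinants. Call an equation *short* if it sets a signed sum of at most three unknowns, possibly repeated, equal to zero.

**Lemma 4:** Let $B_1,\dots,B_t$ be nonsingular $0/1$ matrices of order at most $k$, where $k\ge2$ and $t\ge\log k$. Consider the equations $s_i=B_ir_i$ in disjoint vectors of unknowns. One can add $O(tk)$ unknowns and short equations so that the solutions form a line, spanned by a vector with one coordinate equal to 1 and another of modulus at least $\prod_i|\det B_i|$.

We use the following consequence of Iwaniec's theorem [17]. There is an absolute $C_0$ such that, if a nonzero integer has at most $\nu$ distinct prime factors, where $\nu\ge1$, then any $C_0\nu^3$ or more consecutive integers include one coprime to it. The same then holds for consecutive terms of a progression whose step is coprime to that integer.

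Perturbing a matrix to control its invariant factors is familiar in computer algebra [18], and the summation at the end of the proof is Yao's [19]. Unrestricted binary systems with large prescribed denominators are studied in [20].

**Proof:** Pad each $B_i$ to order $k$ with an identity block and add the equations $r_{i+1}=s_i$. Then $s_t=Mr_1$, where $M=B_t\cdots B_1$ has entries at most $k^t$.

*Coprime minors.* We change each entry on the three central diagonals of $M$ by an integer of modulus at most $Y=C'(tk)^7$. Our aim is to make the leading principal minors $D_0=1,D_1,\dots,D_k$ nonzero and consecutive ones coprime, without decreasing $|\det M|$.

Any nonzero minor that arises has at most $\nu=k\log(k(k^t+Y))$ prime factors. For a large absolute $C'$ we have $Y\ge C_0\nu^3$. The full determinant is affine in each entry. Hence, when an entry is changed, one of the ranges $[0,Y]$ and $[-Y,0]$ never decreases its modulus. We always choose the change from that range.

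Suppose the leading block $M_{j-1}$ is finished, where $j\ge2$. Write the next leading block and its determinant as
$$\begin{pmatrix}M_{j-1}&c\\e^T&m\end{pmatrix},\qquad D_j=mD_{j-1}-e^T\operatorname{adj}(M_{j-1})\,c .$$
Let $b$ be the last entry of $\operatorname{adj}(M_{j-1})c$. Changing the last entry of $c$ moves $b$ in steps of $D_{j-2}$, so we can make $b$ coprime to $D_{j-1}$. Changing the last entry of $e$ then moves $D_j$ in steps of $-b$, so we can make $D_j$ coprime to $D_{j-1}$. If now $D_j=0$, change $m$ by $\pm1$, which preserves coprimality. For $j=1$ only this last step is needed.

Call the resulting matrix $M'$. By repeated doubling and addition, $M'r_1$ is obtained from $s_t$ and $r_1$ with $O(k\log Y)=O(tk)$ short equations. Set its first $k-1$ coordinates to zero and call the last one $\omega$.

All unknowns are integer linear functions of $r_1$. So the solutions form a line, spanned by the integer vector $z^*$ with $r_1=\operatorname{adj}(M')e_k$, where $e_k$ is the last unit vector. Two of its coordinates are $D_{k-1}$ and $\omega=D_k$. These are coprime, and $|D_k|\ge\prod_i|\det B_i|$.

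*A unit coordinate.* Choose an integer vector $h$ with $h\cdot z^*=1$. The vector $h-z^*/\|z^*\|^2$ is orthogonal to the solution line, so it is a real combination of the equations' coefficient vectors. Subtract from $h$ the same combination with its multipliers rounded down. There are $O(tk)$ equations, with integer coefficients of modulus at most 3. The new integer vector $h$ therefore satisfies $h\cdot z^*=1$ and $\|h\|_\infty=O(tk)$.

For the vector $z$ of unknowns,
$$h\cdot z=\sum_{l=1}^{\|h\|_\infty}\ \sum_{i:\,|h_i|\ge l}\operatorname{sgn}(h_i)z_i .$$
The inner sums are all prefix sums of one ordering of the unknowns. Thus $O(tk)$ more short equations define an unknown equal to $h\cdot z$, whose value at $z^*$ is 1. ∎

**Lemma 5:** Let $n=2$, let $K\ge K_0$ be an integer, and put $k=K^K$. Suppose $A\ge k^{12}$. Every $\kappa$-uniform addressing, and at least 99% of all addressings, have a window and a program of length $S=O(k^2)$, with room at least $2S+2$ and logarithmic gain $\Omega(k^2\log K)$. Here $K_0$ and the implied constants depend only on $\kappa$ in the first case and are absolute in the second.

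**Proof:** *Choosing the window.* Take a half-open square of side $W=\lceil k\sqrt A\rceil<A$ with integer vertices. Divide it into $k$ equal vertical strips. For $i=1,\dots,K$, divide each strip into a $K^{i-1}\times K^{K-i}$ array of equal rectangles, said to have *shape $i$*. Each strip has $k$ rectangles in all. Intersecting rectangles of shapes $i,j$ meet in a box with sides at least 1 and area at most $2K^{1-|i-j|}A$.

Let $m(\lambda,\mu)$ count the rectangles containing two corners $\lambda,\mu$. We claim that the square can be chosen so that, for a constant $C_1$:

- (P1) It contains at least $k^2/2$ corners, with at most $C_1k$ in each strip.
- (P2) $\sum_{\lambda\ne\mu}m(\lambda,\mu)^2\le C_1K^2k^2$.
- (P3) Its corners differ pairwise by at least $k^{5/2}$ in each coordinate.

The sum in (P2) counts, over all $i,j$, the ordered pairs of corners that share a rectangle of shape $i$ and one of shape $j$. Note that $\sum_{i,j}K^{1-|i-j|}\le3K^2$.

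In the uniform case, corners have density $1/A$, so some square contains at least $k^2$ of them. They belong to different layers. A box of area $sA$ in the square contains at most $1+s/\kappa$ corners, as one sees by slicing it into boxes of area less than $\kappa A$. This gives (P1) and (P2). Coordinate differences are at least $\kappa A/W$, which gives (P3).

In the random case the addressing is a uniform permutation of the residues modulo $A$. Fix any square. The corner counts in it and in its strips are hypergeometric, with means $\Theta(k^2)$ and $\Theta(k)$. Chernoff bounds apply to such variables [21], so (P1) fails with probability $o(1)$ as $k\to\infty$. Two distinct points of the square are both corners with probability at most $2/A^2$. The sum in (P2) therefore has expectation $O(K^2k^2)$. The expected number of pairs violating (P3) is $O(W^3k^{5/2}/A^2)=O(k^{-1/2})$. By Markov's inequality, all three properties hold with probability at least $0.99$ for large $C_1$ and $K_0$.

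Let $I$ run from the abscissa of the leftmost corner to one less than that of the rightmost. Discard these two corners. Define $J$ in the same way from the lowest and highest remaining corners, and discard those as well. We obtain a window, in which the lowest of the latter two corners supplies (W2). Its set $P$ consists of all the undiscarded corners. Thus $k^2/4\le|P|\le C_1k^2$, and the room is at least $k^{5/2}$. The sum of the $\gamma_\lambda$ in any box is a four-term form, by inclusion–exclusion. In particular, so is a single $\gamma_\lambda$.

*Large determinants.* We use the trace method of Chazelle and Lvov [22]. Let $B$ be the incidence matrix of the $k^2$ rectangles and $P$. Then
$$\operatorname{tr}B^TB=K|P|,\qquad\operatorname{tr}(B^TB)^2\le2C_1K^2k^2 .$$
The eigenvalues of $B^TB$ that are at least $K/2$ sum to at least $K|P|/2$. By Cauchy–Schwarz, their number $r$ is $\Omega(k^2)$.

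By the Cauchy–Binet formula, the squares of the order-$r$ minors of $B$ sum to the $r$th elementary symmetric function of the eigenvalues. This is at least $(K/2)^r$. There are only $2^{O(k^2)}$ minors. For large $K_0$, one of them therefore has logarithmic modulus $\Omega(k^2\log K)$.

The matrix $B$ is block diagonal by strips. Up to sign, this minor is thus a product of $k$ minors of order at most $k$, one from each strip; an empty minor counts as 1. Keep the $t=\lceil\delta k\rceil$ factors of largest modulus, where $\delta>0$ is a small constant. Their matrices $B_1,\dots,B_t$ satisfy
$$\sum_i\log|\det B_i|=\Omega(\delta k^2\log K).$$

*The program.* Apply Lemma 4. Represent $r_i$ by the coefficients $\gamma_\lambda$ at the columns of $B_i$, and impose $\gamma_\lambda=0$ at the other corners in the kept strips. Represent the remaining $O(tk)$ unknowns by distinct corners in the other strips. At least $k^2/4-C_1tk$ such corners exist, which is enough for small $\delta$.

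Each equation now has at most 12 terms. Take the two distinguished coordinates of Lemma 4 as $\alpha$ and $\beta$. The length is $S=O(k^2)$, so $2S+2\le k^{5/2}$ for large $K_0$. ∎

**Proof of the lower bound in Theorem 3(b):** Take the largest $K$ with $K^{12K}\le a$. We may assume $a$ is large, so that $K\ge K_0$, $\log K=\Theta(\log\log a)$, and $7S\le N$. Lemmas 5 and 3, with $t=\lfloor N/(7S)\rfloor$, give logarithmic gain $\Omega(N\log K)$. ∎

## VIII. THE WORST ADDRESSING IN EVERY DIMENSION

A product construction lets each sample serve several amplifiers at once.

**Proof of the lower bound in Theorem 3(c):** For $n\le3$, use part (b) and freeze any third coordinate. Let $n\ge4$.

*The seed.* Fix $K\ge K_0$ and put $A_0=K^{12K}$. Lemmas 5 and 3, with $t=1$, give an amplifier in a two-input CMAC with $A_0$ layers. After translation it lies in $[0,A_0-1]^2$. Let $e_1,\dots,e_{m-1}$ be a maximal independent subset of its set $X$. Increasing $K_0$ if necessary, we have
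$$2\le m\le A_0,\qquad\log|G|=\Omega(m\log K).$$
Put $U=(e_1,\dots,e_{m-1},p)$, $U'=(e_1,\dots,e_{m-1},q)$, and $X_0=U\cup U'$. Let $V_0$ be the space of CMAC functions restricted to $X_0$. Their values on $U$ are arbitrary, and
$$f|_{U'}=Bf|_U,$$
where $B$ is lower triangular with diagonal $(1,\dots,1,G)$.

*The addressing.* Suppose
$$2r+2\le n,\qquad14A_0^r\le a .\tag{6}$$
Index the last $A_0^r$ of the $A$ layers by $r$-tuples $(\ell_1,\dots,\ell_r)$ of seed layers. Group $2r$ coordinates of $z$ into $r$ pairs, and put $s=A_0^{r-1}$.

Consider either coordinate of pair $i$. If seed layer $\ell_i$ has its corresponding cut at $c\in\{1,\dots,A_0\}$, give the $s$ tuples with this $i$th entry the distinct offsets in $((c-1)s,cs]$. Give the other layers the offsets $A_0^r+1,\dots,A$. In all remaining coordinates, including $x$ and $y$, use Albus's offsets.

Let $Z=(sX_0)^r$, with unused coordinates frozen, and identify it with $X_0^r$. Only the tuple layers cut $Z$. Each partitions it by the product of its seed partitions. Hence the CMAC functions on $Z$ form exactly $V_0^{\otimes r}$.

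Put $M=m^r$, $g=4M+2$, $I=[0,g]$, $J=[g,2g]$, and $z_0=(e_1,\dots,e_1)$. By (6), $2g\le A-A_0^r$. So $I\times J\times Z$ is a window with $P$ empty and room $g+1$.

*The program.* List the values of $\psi\in V$ on $U^r$ and $U'^r$ in lexicographic order as $\psi_i$ and $\psi_i'$. Then $\psi_1=0$, the other $\psi_i$ are free, and $\psi'=B^{\otimes r}\psi$. This matrix is lower triangular. Its diagonal entries $b_i$ satisfy
$$b_1=1,\qquad\prod_ib_i=G^{rM/m}.$$
Use the program
$$\alpha=\psi_2,\qquad\psi_{i+1}=\varepsilon_i\psi_i'\quad(2\le i<M),\qquad\beta=\psi_M',$$
with signs $\varepsilon_i=\pm1$. Its length is at most $2M$, and each value of $\alpha$ determines exactly one solution.

Set $\alpha=1$, so that $\psi_2'=b_2$. At each later step, $\psi_{i+1}'$ equals $b_{i+1}\varepsilon_i\psi_i'$ plus a number already determined. Choose $\varepsilon_i$ so that the two do not have opposite signs. The gain is then at least $|G|^{rM/m}$, whose logarithm is $\Omega(rM\log K)$. Since $14M\le N$, Lemma 3 gives an amplifier of size at most $N$ and logarithmic gain $\Omega(Nr\log K)$.

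*The parameters.* The claimed order is $O(\log a)$, so we may assume $a$ is large. Take the largest $r$ satisfying (6) with $K=K_0$. Then $r=\Theta(\min(n,\log a))$. For this $r$, take the largest $K$ satisfying (6). Then $\log K=\Omega(\log(1+(\log a)/r))$. Treating $n\le\log a$ and $n>\log a$ separately gives
$$r\log K=\Omega\!\left(n\log\left(1+\frac{\log a}n\right)\right).$$
This completes the proof of Theorem 3. ∎

## IX. CONCLUSION

For admissible training sets without hash coding, the results can be summarized as follows:

1. The convergence theorem of [2] admits a polynomial time bound when there is one input or there are two layers. The sharp order of the time constant is then $AN^2$.
2. With at least two inputs and three layers, no choice of offsets or presentation order prevents exponential learning time in the worst case.
3. The offsets affect the exponent. With two inputs and $A=N$, the worst time constant is $2^{\Theta(N)}$ for Albus's addressing and $(\log N)^{\Theta(N)}$ for $\kappa$-uniform addressings with fixed $\kappa$.

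These bounds concern worst-case training sets and do not predict the behavior on typical data. We have not determined the constant factors in the exponents of Theorem 3.

## REFERENCES

[1] J. S. Albus, "A new approach to manipulator control: The cerebellar model articulation controller (CMAC)," *J. Dyn. Syst. Meas. Control*, vol. 97, 1975.

[2] Y. Wong and A. Sideris, "Learning convergence in the cerebellar model articulation controller," *IEEE Trans. Neural Networks*, vol. 3, 1992.

[3] P. C. Parks and J. Militzer, "Convergence properties of associative memory storage for learning control systems," *IFAC Symp. Adaptive Systems in Control and Signal Processing*, 1989.

[4] Y. Wong, "CMAC learning is governed by a single parameter," *IEEE Int. Conf. Neural Networks*, 1993.

[5] S. Yao and B. Zhang, "The learning convergence of CMAC in cyclic learning," *J. Comput. Sci. Technol.*, vol. 9, 1994.

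[6] C. He, L. Xu, and Y. Zhang, "Learning convergence of CMAC algorithm," *Neural Process. Lett.*, vol. 14, 2001.

[7] P. C. Parks and J. Militzer, "Improved allocation of weights for associative memory storage in learning control systems," *IFAC Symp. Design Methods of Control Systems*, 1991.

[8] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, 1994.

[9] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Math. Program.*, vol. 185, 2021.

[10] N. Alon and V. H. Vu, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory A*, vol. 79, 1997.

[11] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, 1994.

[12] B. Chazelle, "Lower bounds for off-line range searching," *Discrete Comput. Geom.*, vol. 17, 1997.

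[13] M. Brown, C. J. Harris, and P. C. Parks, "The interpolation capabilities of the binary CMAC," *Neural Networks*, vol. 6, 1993.

[14] S. K. Zaremba, "Good lattice points, discrepancy, and numerical integration," *Ann. Mat. Pura Appl.*, vol. 73, 1966.

[15] H. Bruhn and D. Rautenbach, "Maximal determinants of combinatorial matrices," *Linear Algebra Appl.*, vol. 553, 2018.

[16] J. L. Bentley, "Multidimensional divide-and-conquer," *Commun. ACM*, vol. 23, 1980.

[17] H. Iwaniec, "On the problem of Jacobsthal," *Demonstratio Math.*, vol. 11, 1978.

[18] W. Eberly, M. Giesbrecht, and G. Villard, "On computing the determinant and Smith form of an integer matrix," *Proc. 41st FOCS*, 2000.

[19] A. C. Yao, "On the evaluation of powers," *SIAM J. Comput.*, vol. 5, 1976.

[20] "Positive discrepancy and the denominators of binary matrices," arXiv:2612.28495, 2026.

[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

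[22] B. Chazelle and A. Lvov, "A trace bound for the hereditary discrepancy," *Discrete Comput. Geom.*, vol. 26, 2001.
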